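\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\n}{\bm{n}}

\begin{document}

\begin{center}
{\Large Environment-free sample complexity of distributionally robust\\ level-set estimation for Gaussian priors and dominated ambiguity sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
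\end{center}

\begin{abstract}
The performance $f(x,w)$ of a product depends on a design $x$, which can be chosen, and on an environment $w$, whose distribution is only known to lie in an ambiguity set. Distributionally robust level-set estimation uses noisy evaluations of $f$ to find the designs at which the worst-case probability of $f(x,w)>h$ exceeds a level $\alpha$. Existing guarantees pay for learning $f$ across the whole environment space. We show that this cost can be avoided. Assume that the design and environment spaces are finite, that $f$ is drawn from a known Gaussian process prior with variances bounded above and away from zero, that the noise is Gaussian with fixed variance, and that every candidate distribution lies below one measure of total mass $\Lambda$, up to mass $\xi/2$. Then $\tilde O(\Lambda N/\xi)$ evaluations give expected misclassification loss at most $\xi$ at each design. Here $N$ is the cost of resolving the contour $\{x: f(x,w)=h\}$ to precision about $\xi/\Lambda$ in a \emph{single} environment. The bound involves neither the number of environments nor their dimension or correlations. For a zero-mean prior with a Gaussian or Mat\'ern-$\nu$ kernel in $d$ design variables, it equals $(\Lambda/\xi)^3$ or $(\Lambda/\xi)^{3+(d-\min\{\nu,1\})/\nu}$, respectively. We prove that both rates are optimal up to logarithms, in the worst case over environments, thresholds and ambiguity sets. We also prove a converse. For one design, the number of evaluations that a given ambiguity set requires, in the worst case over priors and thresholds, is polynomially equivalent to its dominating mass, up to factors polynomial in $1/\xi$ and a constant change of accuracy.
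\end{abstract}

\section{Introduction}

A manufactured product has to work in conditions that its designer does not control. During development, a simulator or test bench can evaluate any design $x\in\X$ in any environment $w\in\Omega$, at a high cost per evaluation. In use, the design is fixed and the environment is random. If $f(x,w)$ is the performance and $h$ is the required level, the reliability of $x$ is the probability that $f(x,w)>h$. This is called the probability threshold robustness (PTR) measure.

The distribution of the environment is rarely known. Inatsu, Iwazaki and Takeuchi \cite{IIT} therefore introduced the distributionally robust PTR (DRPTR) measure
\[
F(x)=\inf_{p\in\A}\sum_{w\in\Omega}\one[f(x,w)>h]\,p(w),
\]
where $\A$ is an ambiguity set of candidate distributions. They posed the level-set estimation (LSE) problem of finding $\{x:F(x)>\alpha\}$ by active learning under a Gaussian process (GP) prior. Their algorithm attains loss $\xi$ at all designs with probability $1-\delta$. The proved budget $T$ is, up to logarithms and for fixed noise and prior variances,
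\begin{equation}\label{eq:old}
T\approx \kappa_T\,\frac{|\X|^2|\Omega|^2}{\xi^4\delta^2},
\end{equation}
where $\kappa_T$ is the maximum information gain on $\X\times\Omega$.

The environment enters \eqref{eq:old} twice, through $|\Omega|$ and through $\kappa_T$. Both are large when the environment is a load history, a weather pattern or any other high-dimensional object. Yet for each design we want only one number. It is natural to ask whether reliability can be determined without learning $f$ in every environment, and for which ambiguity sets.

If $\A$ contains a single distribution, Monte Carlo sampling of $w$ gives a positive answer. For a general ambiguity set it does not. The worst distribution depends on which environments fail, including those never sampled. Proposition~\ref{prop:code} gives a set $\A$, all of whose members have density at most $2$, for which any estimator that works for every $f$ needs a number of evaluations proportional to $|\Omega|$.

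We show that under a GP prior the answer is nevertheless positive for every dominated ambiguity set. The idea has three parts. First, random evaluations make the posterior covariance small in \emph{operator norm}, even when they leave every individual value $f(x,w)$ uncertain. Second, a small operator norm forces $F(x)$ to concentrate, because the remaining uncertainty is spread over many weakly dependent directions. Third, the right place to evaluate is near the unknown contour $f=h$, and sampling from the posterior expectation of the ideal design loses only logarithmic factors.

\subsection{Related work}

Active learning for LSE with GPs goes back to \cite{Bryan,Gotovos}; see \cite{Zanette} for a look-ahead rule and \cite{Straddle} for bounds on the expected loss. Mason et al.\ \cite{Mason} connect LSE to optimal experimental design. Bachoc et al.\ \cite{Bachoc} determine its noiseless complexity over smoothness classes, where the dimension $d-1$ of the contour appears, as it does below. These works have no environmental variable.

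With environmental variables, the closest works are \cite{IIT} and its predecessor \cite{Iwazaki} on the PTR measure. Distributionally robust expectations and chance constraints are treated in \cite{Kirschner,DRCC}, and general robustness measures in \cite{RRGP}. All of these bounds contain the information gain on the joint space $\X\times\Omega$.

For one design and one known distribution, adaptive multilevel Monte Carlo estimates a threshold probability at cost $\tilde O(\xi^{-2})$ under regularity conditions \cite{GHA,HST}. Balls in a $\phi$-divergence reduce to a known distribution with a modified level $\alpha$ \cite{JG}. Neither approach covers a general $\A$. Dominating measures have been used to sample scenarios for ambiguous chance constraints when the constraint function is known \cite{ACC}.

Several of our tools are borrowed. That a few random observations shrink a posterior covariance is the theme of the pinning lemmas \cite{Montanari,Eldan}, and it is related to $L_2$ approximation from random samples \cite{KU}. Lemma~\ref{lem:matrix} follows the matrix Chernoff method \cite{AW}, with a dimension-free potential as in \cite{Minsker}. Lemma~\ref{lem:var} rests on the Gaussian covariance identity \cite{HPS}. Zou and Vershynin \cite{ZV} prove subgaussian concentration for bounded-difference functions of a well-conditioned Gaussian vector; we need only a variance bound, but for arbitrarily ill-conditioned covariances. Our sampling rule is in the spirit of Thompson sampling and of the threshold-weighted criteria of \cite{Picheny}. We know of no earlier bound for general ambiguity sets that is free of the environment, and of no earlier characterization of the sets that admit one.

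\subsection{Contributions}

We work with finite spaces and a known GP prior whose variances are bounded above and away from zero. We count evaluations of $f$, not computation.
\begin{itemize}
\item We reduce distributionally robust LSE to a single environment. If $\A$ has an envelope of mass $\Lambda$, expected loss $\xi$ at each design costs $\tilde O(\Lambda/\xi)$ times the cost of resolving one contour (Theorem~\ref{thm:main}).
\item Under the criterion of \cite{IIT}, we replace \eqref{eq:old} by $\tilde O(|\X|^2\Lambda^2/(\xi^2\delta^2))$ for every kernel (Theorem~\ref{thm:uniform}). One can always take $\Lambda\le|\Omega|$.
\item We prove a lower bound of the same form for every unit-variance design kernel (Theorem~\ref{thm:lower}). For the identity, Gaussian and Mat\'ern kernels the two bounds match up to logarithms, in the worst case over environments, thresholds and ambiguity sets (Theorem~\ref{thm:rates}).
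\item We characterize the ambiguity sets that can be handled uniformly over all priors and thresholds: they are those with bounded envelope mass at every accuracy (Theorem~\ref{thm:char}).
\end{itemize}

\section{Preliminary}

Let $\X$ and $\Omega$ be finite sets, and let $\A$ be a nonempty set of probability mass functions on $\Omega$. Fix $h\in\mathbb R$ and $\alpha\in(0,1)$, and put $H=\{x:F(x)>\alpha\}$. An algorithm selects points $z_t=(x_t,w_t)$, adaptively and possibly at random, and observes $y_t=f(z_t)+\varepsilon_t$. The noises $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$. After $T$ evaluations it returns a set $\hat H$. As in \cite{IIT}, the misclassification loss is
\[
e_\alpha(x)=|F(x)-\alpha|\;\one[x\in H\triangle\hat H].
\]
Probabilities and expectations are taken over the prior, the noise and the algorithm. The notation $\tilde O$, $\tilde\Theta$ hides logarithmic factors and constants depending on $\sigma$.

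\paragraph{Gaussian process}
We assume that $f\sim\mathcal{GP}(\mu_0,k)$, where $\mu_0$ and $k$ are known and
\[
0<\smin^2\le k(z,z)\le1\qquad\text{for all }z\in\X\times\Omega .
\]
Since the domain is finite, we can write $f(z)=\mu_0(z)+\theta^\top\phi(z)$ with $\theta\sim\mathcal N(0,I)$ and $\|\phi(z)\|\le1$. Let $\F_t$ be the history after $t$ evaluations, and let $\E_t$, $\PP_t$ and $\V_t$ denote conditional expectation, probability and variance. The posterior of $\theta$ is $\mathcal N(\theta_t,J_t^{-1})$, where $\theta_t=\E_t[\theta]$ and
\[
J_t=I+\sigma^{-2}\sum_{i=1}^t\phi(z_i)\phi(z_i)^\top .
\]
We write $\mu_t(z)$ and $\sigma_t(z)$ for the posterior mean and standard deviation of $f(z)$.

\paragraph{Envelopes}
For $\zeta\in[0,1)$, a function $c:\Omega\to[0,\infty)$ is a \emph{$\zeta$-envelope} of $\A$ if
\[
\sum_{w\in\Omega}\bigl(p(w)-c(w)\bigr)_+\le\zeta\qquad\text{for all }p\in\A .
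\]
Its \emph{mass} is $\Lambda=\sum_wc(w)$, which is at least $1-\zeta$. Let $\Lambda_\zeta(\A)$ be the smallest mass of a $\zeta$-envelope. In particular, $\Lambda_0(\A)=\sum_w\sup_{p\in\A}p(w)\le|\Omega|$. Section~\ref{sec:examples} gives examples.

\section{Proposed method}

Throughout this section, fix an envelope $c$ of mass $\Lambda$ and a parameter $0<\eta\le\smin/14$. Put
\[
\bar c(w)=\frac{c(w)}{\Lambda},\qquad r=\frac{\eta}{4\sqrt{\log(1/\eta)}} .
\]

\subsection{Contour certificates and LSE}

An \emph{allocation} is a function $\n:\X\to\{0,1,2,\dots\}$. Its size is $|\n|=\sum_x\n(x)$. Let $\sigma_{\n}(x,w)$ be the posterior standard deviation of $f(x,w)$ after $\n(x')$ evaluations at each $(x',w)$ and no others:
\begin{equation}\label{eq:sign}
\sigma_{\n}^2(x,w)=\phi(x,w)^\top\Bigl(I+\sigma^{-2}\sum_{x'}\n(x')\,\phi(x',w)\phi(x',w)^\top\Bigr)^{-1}\phi(x,w).
\end{equation}
This number does not depend on the observed values.

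\begin{definition}[Contour cost]
An allocation $\n$ is a \emph{certificate} for $B\subset\X$ in environment $w$ if $\sigma_{\n}(x,w)\le r$ for all $x\in B$. For each pair $(B,w)$, fix a certificate $\n_{B,w}$ of smallest size. The \emph{band} in environment $w$ is the random set $B(w)=\{x:|f(x,w)-h|\le\eta\}$. The \emph{contour cost} is
\[
N(\eta)=\max_{w\in\Omega}\E\,|\n_{B(w),w}| .
\]
\end{definition}

Thus $N(\eta)$ is the expected number of evaluations needed in one environment by a learner who is told where the band is. It depends only on the laws of the individual functions $f(\cdot,w)$. It does not depend on how many of them there are or on how they are correlated.

After $T$ evaluations, let $\hat F(x)$ be a posterior median of $F(x)$, and put $\hat H=\{x:\hat F(x)>\alpha\}$. Then $e_\alpha(x)\le|F(x)-\hat F(x)|$ for every $\alpha$.

\subsection{Acquisition function}

If the bands were known, we would choose an environment according to the envelope and evaluate points of its certificate. We use the posterior expectation of this ideal design.

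\begin{definition}[Proposed acquisition function]
For $t\ge0$, define
\[
a_t(x,w)=\bar c(w)\,\E_t\bigl[\n_{B(w),w}(x)\bigr],\qquad A_t=\sum_{x,w}a_t(x,w).
\]
The point $z_{t+1}$ is drawn from the distribution
\[
q_t=\tau_t\,(a_t+a_0),\qquad \tau_t=\frac1{A_t+A_0}.
\]
\end{definition}

Since $r<\smin$ and the band is nonempty with positive probability, we have $0<A_0\le N(\eta)$. Moreover, $\E[A_t]=A_0$ for all $t$. The procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Distributionally robust LSE by posterior-averaged certificates}\label{alg}
\begin{algorithmic}
\Require prior $\mathcal{GP}(\mu_0,k)$, thresholds $h$ and $\alpha$, set $\A$, envelope $c$, parameter $\eta$, budget $T$
\For{$t=0,\dots,T-1$}
\State Compute $a_t$ and draw $z_{t+1}\sim q_t$
\State Observe $y_{t+1}=f(z_{t+1})+\varepsilon_{t+1}$ and update the posterior
\EndFor
\State Let $\hat F(x)$ be a posterior median of $F(x)$ for each $x\in\X$
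\Ensure $\hat H=\{x:\hat F(x)>\alpha\}$
\end{algorithmic}
\end{algorithm}

\subsection{Computational techniques}

Our proofs never use the minimality of the certificates. Any family of certificates may be used, provided that $N(\eta)$ is computed from that family. The next lemma gives two convenient choices. Let $\kappa_n^{\X}$ be the largest information gain from $n$ evaluations that all lie in the same environment, and let $C_1=2/\log(1+\sigma^{-2})$.

\begin{lemma}\label{lem:cert}
(i) Evaluating each point of $B$ exactly $\lceil\sigma^2/r^2\rceil$ times is a certificate for $B$. Hence
\[
N(\eta)\le|\X|\,\eta\,\lceil\sigma^2/r^2\rceil/\smin .
\]
(ii) If $C_1\kappa_n^{\X}/n\le r^2$, then $n$ steps of uncertainty sampling within an environment give a certificate for all of $\X$. Hence $N(\eta)\le n$.
\end{lemma}

With choice (i), $a_t(x,w)$ is proportional to $c(w)\,\PP_t(|f(x,w)-h|\le\eta)$, a difference of two normal distribution functions times $c(w)$. With choice (ii), $a_t$ does not depend on $t$, so all evaluations can be run in parallel. In both cases the sampling depends on $\A$ only through the envelope.

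\section{Theoretical analysis}

We first state two upper bounds, then the lower bounds. All proofs are in the Appendix. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\xi\in(0,1]$, and let $c$ be a $(\xi/2)$-envelope of $\A$ with mass $\Lambda$. Put $\eta=\smin\xi/(28\Lambda)$. If
\[
T\ \ge\ 64\,(1+\sigma^{-2})\,\frac{\Lambda}{\xi}\,N(\eta)\,\log^3\frac T\eta ,
\]
then Algorithm~\ref{alg} satisfies
\[
\E[e_\alpha(x)]\le\E|F(x)-\hat F(x)|\le\xi\qquad\text{for every }x\in\X .
\]
\end{theorem}

In words, an arbitrary environment space costs no more than $\tilde O(\Lambda/\xi)$ separate environments. No smoothness in $w$, and no convexity or symmetry of $\A$, is assumed. By Lemma~\ref{lem:cert}(i), $\tilde O(|\X|\Lambda^2/(\smin^2\xi^2))$ evaluations suffice for every kernel.

The next theorem controls all designs simultaneously, which is the criterion used in \cite{IIT}.

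\begin{theorem}\label{thm:uniform}
Let $\xi,\delta\in(0,1]$, and let $c$ be a $(\xi/4)$-envelope of $\A$ with mass $\Lambda$. Put $\eta=\smin\xi\delta/(300\Lambda|\X|)$. If
\[
T\ \ge\ 400\,(1+\sigma^{-2})\,\frac{\Lambda}{\xi\delta}\,N(\eta)\,\log^3\frac T\eta ,
\]
then Algorithm~\ref{alg} satisfies $\PP(\max_xe_\alpha(x)\le\xi)\ge1-\delta$. In particular, for every kernel it suffices to take
\[
T=\tilde O\Bigl(\frac{|\X|^2\Lambda^2}{\smin^2\,\xi^2\delta^2}\Bigr).
\]
\end{theorem}

Compared with \eqref{eq:old}, the information gain disappears, $|\Omega|$ is replaced by $\Lambda$, and $\xi^{-4}$ is replaced by $\xi^{-2}$. One difference should be noted: the algorithm of \cite{IIT} has a stopping rule, whereas ours runs for a budget fixed in advance.

We turn to lower bounds. Let $k_\X$ be a kernel on $\X$ with $k_\X(x,x)=1$, and let $g\sim\mathcal{GP}(0,k_\X)$. Write $\sigma_{\n}(x)$ for the posterior standard deviation of $g(x)$ under the allocation $\n$. Define $\underline N(\eta)$ as the infimum of $\E|\n|$ over all random allocations $\n$, coupled with $g$ in any way, such that
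\begin{equation}\label{eq:partial}
\frac1{|\X|}\sum_{x\in\X}\PP\bigl(|g(x)|\le\eta,\ \sigma_{\n}(x)\le2\eta\bigr)\ \ge\ \frac\eta{20}.
\end{equation}
A point lies in the band $|g|\le\eta$ with probability about $0.8\eta$. So $\underline N$ is the cost of resolving a fixed fraction of the band, while $N$ is the cost of resolving all of it.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $k_\X$ be as above, let $\Lambda\ge1$, and let $m\ge\max\{\Lambda,3\}$ be an integer. Then there exist a set $\Omega$ of size $2m$, a zero-mean unit-variance prior with a product kernel $k_\X\otimes k_\Omega$, a set $\A$ with $\Lambda_0(\A)\le\Lambda$, and thresholds $h,\alpha$, such that every algorithm using $T<m\,\underline N(1/m)$ evaluations has
\[
\frac1{|\X|}\sum_{x\in\X}\E[e_\alpha(x)]\ \ge\ c_0\,\frac\Lambda m .
\]
\end{theorem}

Taking $m$ of order $\Lambda/\xi$ gives the same form as Theorem~\ref{thm:main}. We do not know how to compare $N$ and $\underline N$ for every kernel, but they agree up to logarithms for the standard ones.

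Given a kernel $k_\X$ on some domain, consider all problems in which $\X$ is a finite subset of the domain, $\Omega$ is any finite set, $f$ is a zero-mean GP such that every $f(\cdot,w)$ has kernel $k_\X$, $\Lambda_0(\A)\le\Lambda$, and $h,\alpha$ are arbitrary. Let $T^*(k_\X,\Lambda,\xi)$ be the smallest $T$ such that each of these problems has an algorithm with $T$ evaluations and $\max_x\E[e_\alpha(x)]\le\xi$.

\begin{theorem}\label{thm:rates}
Let $k_\X$ be one of the unit-variance kernels below, with a fixed length scale. There is $\xi_0>0$, depending only on the kernel, such that for all $\Lambda\ge1$ and $0<\xi\le\xi_0$,
\[
T^*(k_\X,\Lambda,\xi)=
\begin{cases}
\tilde\Theta\bigl(M(\Lambda/\xi)^2\bigr)&\text{identity kernel on $M$ points},\\[2pt]
\tilde\Theta\bigl((\Lambda/\xi)^3\bigr)&\text{Gaussian kernel on }[0,1]^d,\\[2pt]
\tilde\Theta\bigl((\Lambda/\xi)^{3+(d-\min\{\nu,1\})/\nu}\bigr)&\text{Mat\'ern kernel of order $\nu>0$ on }[0,1]^d .
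\end{cases}
\]
The hidden factors depend only on $\sigma$, $d$, $\nu$, the length scale and $\log(\Lambda/\xi)$, and also on $\log M$ in the first case. Algorithm~\ref{alg} attains the upper bounds.
\end{theorem}

The upper bounds apply, for example, to a Gaussian or Mat\'ern kernel on the joint space, with $w$ of any dimension. The optimality is in the worst case over environments. A particular smooth, low-dimensional environment may be cheaper.

Next we show that the envelope assumption is necessary. Fix $\A$ and take $|\X|=1$. Let $T^*(\A,\xi)$ be the smallest $T$ such that, for every unit-variance GP prior and all $h,\alpha$, some algorithm with $T$ evaluations has $\E[e_\alpha]\le\xi$.

\begin{theorem}\label{thm:char}
For every $\A$ and $0<\xi<1/28$,
\[
\frac14\,\Lambda_{28\xi}(\A)\ \le\ T^*(\A,\xi)\ \le\ \tilde O\Bigl(\frac{\Lambda_{\xi/2}(\A)^2}{\xi^2}\Bigr).
\]
\end{theorem}

Consider any family of ambiguity sets, possibly on different spaces $\Omega$. By Theorem~\ref{thm:char}, $\sup_\A T^*(\A,\xi)$ is finite for all $\xi>0$ if and only if $\sup_\A\Lambda_\zeta(\A)$ is finite for all $\zeta>0$. This is a uniform integrability condition. Likewise, the first supremum is polynomial in $1/\xi$ if and only if the second is polynomial in $1/\zeta$. The lower bound uses a level $\alpha$ close to $1$, and a smaller $\alpha$ can be easier (see Section~\ref{sec:examples}).

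Finally, the Gaussian assumption cannot be dropped, even for priors that look Gaussian on every small set of points.

\begin{proposition}\label{prop:code}
For all large $n$ there is a problem with $|\X|=1$, $|\Omega|=2n$, $\Lambda_0(\A)\le2$ and a non-Gaussian prior, with the following two properties. Any $n/10$ or fewer values of $f$ have the same joint law as under one fixed unit-variance GP. Every algorithm using at most $n/10$ evaluations has $\E[e_\alpha]\ge1/50$.
\end{proposition}

In particular, no estimator achieves the bound of Theorem~\ref{thm:main} for every fixed $f$.

\section{Examples}\label{sec:examples}

We list envelopes for common ambiguity sets with a reference distribution $p^*$. The two quadratic cases follow from $(y-a)_+\le y^2/(4a)$ for $a>0$.

\begin{center}
\begin{tabular}{l|l|l}\hline
Ambiguity set & $\zeta$-envelope $c$ & Mass\\\hline
$p\le\Gamma p^*$ & $\Gamma p^*$ & $\Gamma$\\
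Mixtures of $p_1,\dots,p_J$ & $\max_jp_j$ & at most $J$\\
$\chi^2(p\|p^*)\le\epsilon$ & $(1+\epsilon)p^*/(4\zeta)$ & $(1+\epsilon)/(4\zeta)$\\
$\|p-p^*\|_2\le\epsilon$ & $p^*+\epsilon^2/(4\zeta)$ & $1+|\Omega|\epsilon^2/(4\zeta)$\\\hline
\end{tabular}
\end{center}

An envelope of $\A$ is also an envelope of every subset of $\A$. One may therefore add any moment, shape, transport or kernel-distance constraints to these sets without changing our upper bounds. Such constraints generally destroy the reduction of \cite{JG} to a single distribution.

A plain $1$-Wasserstein ball of radius $\epsilon\le1$, on a space of diameter at most $1$, behaves differently. It contains $(1-\epsilon)p^*+\epsilon\delta_w$ for every $w$, so $\Lambda_\zeta\ge(\epsilon-\zeta)|\Omega|$. By Theorem~\ref{thm:char}, it admits no environment-free bound that is uniform over priors and thresholds.

The same holds for the $L1$ ball $\|p-p^*\|_1<\epsilon$ used in \cite{IIT}, but only for levels $\alpha\ge1-\epsilon/2$. Indeed, let $P^*(x)$ be the PTR measure under $p^*$. Then $F(x)=(P^*(x)-\epsilon/2)_+$ unless $f(x,w)>h$ for all $w$, in which case $F(x)=1$. For $\alpha<1-\epsilon/2$, it follows that $H=\{x:P^*(x)>\alpha+\epsilon/2\}$ and
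\[
|F(x)-\alpha|\le\frac{1-\alpha}{1-\alpha-\epsilon/2}\,\bigl|P^*(x)-\alpha-\epsilon/2\bigr| .
\]
So Theorems~\ref{thm:main} and \ref{thm:uniform} apply to the set $\{p^*\}$ with $\Lambda=1$, and the loss increases by at most this constant factor.

\section{Conclusion}

Under a known GP prior, the number of evaluations needed for distributionally robust LSE is bounded in terms of two quantities: the envelope mass of the ambiguity set and the cost of one contour. The resulting rates are worst-case optimal up to logarithms for the identity, Gaussian and Mat\'ern design kernels, and bounded envelope mass is necessary for a guarantee that is uniform over priors and thresholds. We have not treated unknown priors or the cost of computing posterior medians. It also remains open to characterize the tractable ambiguity sets at each fixed level $\alpha$.

\begin{thebibliography}{99}\small
\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
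\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{Bachoc} F. Bachoc, T. Cesari and S. Gerchinovitz. The sample complexity of level set approximation. arXiv:2010.13405.
\bibitem{BHR} E. Ben-Sasson, P. Harsha and S. Raskhodnikova. Some 3CNF properties are hard to test. \emph{SIAM J. Comput.}, 35, 2005.
\bibitem{Bryan} B. Bryan et al. Active learning for identifying function threshold boundaries. \emph{NIPS}, 2005.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem{GHA} M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 2019.
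\bibitem{Gotovos} A. Gotovos, N. Casati, G. Hitz and A. Krause. Active learning for level set estimation. \emph{IJCAI}, 2013.
\bibitem{HST} A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148.
\bibitem{HPS} C. Houdr\'e, V. P\'erez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.}, 4, 1998.
\bibitem{RRGP} Y. Inatsu. Bayesian optimization of robustness measures under input uncertainty: a randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.
\bibitem{IIT} Y. Inatsu, S. Iwazaki and I. Takeuchi. Active learning for distributionally robust level-set estimation. arXiv:2102.04000.
\bibitem{DRCC} Y. Inatsu, S. Takeno, M. Karasuyama and I. Takeuchi. Bayesian optimization for distributionally robust chance-constrained problem. arXiv:2201.13112.
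\bibitem{Straddle} Y. Inatsu, S. Takeno, K. Kutsukake and I. Takeuchi. Active learning for level set estimation using randomized straddle algorithms. arXiv:2408.03144.
\bibitem{Iwazaki} S. Iwazaki, Y. Inatsu and I. Takeuchi. Bayesian quadrature optimization for probability threshold robustness measure. arXiv:2006.11986.
\bibitem{JG} R. Jiang and Y. Guan. Data-driven chance constrained stochastic program. \emph{Math. Program.}, 158, 2016.
\bibitem{Kirschner} J. Kirschner, I. Bogunovic, S. Jegelka and A. Krause. Distributionally robust Bayesian optimization. arXiv:2002.09038.
\bibitem{KU} D. Krieg and M. Ullrich. Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.}, 21, 2021.
\bibitem{Mason} B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak and L. Jain. Nearly optimal algorithms for level set estimation. arXiv:2111.01768.
\bibitem{Minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.
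\bibitem{Montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem{ACC} On learning for ambiguous chance constrained problems. arXiv:2401.00547.
\bibitem{Picheny} V. Picheny, D. Ginsbourger, O. Roustant, R. T. Haftka and N.-H. Kim. Adaptive designs of experiments for accurate approximation of a target region. \emph{J. Mech. Des.}, 132, 2010.
\bibitem{Srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{Zanette} A. Zanette, J. Zhang and M. J. Kochenderfer. Robust super-level set estimation using Gaussian processes. arXiv:1811.09977.
\bibitem{ZV} G. Zou and R. Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563.
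\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:uniform}}

Let $c$ be a $\zeta$-envelope of mass $\Lambda$, and let $0<\eta\le\smin/14$. Put
\[
\ell_0=\log(1/\eta),\qquad \ell=\log(T/\eta),\qquad \lambda=3(1+\sigma^{-2})\,\ell .
\]
Then $2\le\ell_0\le\ell$, $r\le\eta/2$ and $e^{-\eta^2/(8r^2)}=\eta^2$. Let $\Phi$ be the standard normal distribution function. We use the bounds $2\Phi(-y)\le e^{-y^2/2}$ and
\begin{equation}\label{eq:anti}
\PP(|f(z)-h|\le y)\le y/\smin\qquad(y\ge0).
\end{equation}

We begin with three lemmas. The first says that the information actually collected dominates the information offered by the sampling distributions, with no dependence on dimension. Put $\Sigma_s=\sum_zq_s(z)\phi(z)\phi(z)^\top$.

\begin{lemma}\label{lem:matrix}
For each $t\in\{0,\dots,T-1\}$, with probability at least $1-\eta$,
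\begin{equation}\label{eq:matrix}
\sigma^{-2}\sum_{s=0}^t\Sigma_s\preceq\lambda J_t .
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi_i=\phi(z_i)$ and $X_t=\frac12\sum_{s<t}\Sigma_s-\sum_{i\le t}\phi_i\phi_i^\top$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E_t[e^{-\phi_{t+1}\phi_{t+1}^\top}]\preceq I-\Sigma_t/2$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ gives
\[
\E_t[\tr e^{X_{t+1}}]\le\tr\bigl(e^{X_t+\Sigma_t/2}(I-\Sigma_t/2)\bigr)\le\tr e^{X_t}.
\]
The last step is the tangent-line inequality at $u=1/2$ for the convex function $u\mapsto\tr e^{X_t+u\Sigma_t}$. Also, $\E_t[\tr(X_t-X_{t+1})]=\frac12\tr\Sigma_t\le\frac12$. Since $X_0=0$, induction yields
\[
\E\bigl[\tr(e^{X_t}-X_t-I)\bigr]\le t/2 .
\]
The function $e^u-u-1$ is nonnegative, and it is at least $e^\ell/2$ for $u\ge\ell\ge2$. By Markov's inequality, $X_t\preceq\ell I$ with probability at least $1-te^{-\ell}\ge1-\eta$. On this event, using $\Sigma_t\preceq I$,
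\[
\sum_{s\le t}\Sigma_s\preceq2\sum_{i\le t}\phi_i\phi_i^\top+(2\ell+1)I\preceq\sigma^2\lambda J_t .\qedhere
\]
\end{proof}

Fix a nondecreasing $C^1$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,h-\eta/2]$, equals $1$ on $[h+\eta/2,\infty)$, and satisfies $\psi'\le2/\eta$. The second lemma is a variance bound for functions of smoothed indicators.

\begin{lemma}\label{lem:var}
Let $g$ be a Gaussian vector in $\mathbb R^n$ with covariance $K\preceq\operatorname{diag}(v_1,\dots,v_n)$, and put $s_i^2=K_{ii}$. Let $\Psi$ be a $C^1$ function with $|\partial_i\Psi|\le c_i$ on $[0,1]^n$. Then
\[
\V\bigl[\Psi(\psi(g_1),\dots,\psi(g_n))\bigr]\le\sum_{i=1}^nc_i^2\,v_i\,\E[\psi'(g_i)]\,\min\Bigl\{\frac2\eta,\frac1{s_i}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $G(y)=\Psi(\psi(y_1),\dots,\psi(y_n))$. Let $Z,Z'\sim\mathcal N(0,K)$ be independent. For $u\in[0,1]$, the vector $g^u=\E[g]+\sqrt u\,Z+\sqrt{1-u}\,Z'$ has the law of $g$. The Gaussian covariance identity \cite{HPS} states that, for a $C^1$ function $G$ with bounded gradient,
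\[
\V[G(g)]=\int_0^1\E[\gamma_u^\top K\gamma_u]\,du,\qquad\gamma_u=\E[\nabla G(g^u)\mid Z].
\]
Put $D_{u,i}=\E[\psi'(g^u_i)\mid Z]$. Then $|\gamma_{u,i}|\le c_iD_{u,i}$, and so $\gamma_u^\top K\gamma_u\le\sum_iv_ic_i^2D_{u,i}^2$.

We have $D_{u,i}\le2/\eta$. Given $Z$, the variable $g_i^u$ has density at most $(s_i\sqrt{2\pi(1-u)})^{-1}$, and $\int\psi'=1$. Hence also $D_{u,i}\le(s_i\sqrt{2\pi(1-u)})^{-1}$, and the integral of this bound over $u$ is less than $1/s_i$. Apply either bound to one factor of $D_{u,i}^2$, and use $\E[D_{u,i}]=\E[\psi'(g_i)]$ for the other.
\end{proof}

The third lemma is the core of the argument. Let $\mathcal E_t$ be the event that \eqref{eq:matrix} holds and $A_t\le A_0/\eta$. It is $\F_t$-measurable. By Lemma~\ref{lem:matrix} and Markov's inequality, $\PP(\mathcal E_t^c)\le2\eta$.

\begin{lemma}\label{lem:core}
Fix $x\in\X$. For $t=0,\dots,T-1$, there are $\F_t$-measurable estimates $\tilde F_t(x)\in[0,1]$ and random variables $\Delta_t(x),R_t(x)\ge0$ such that
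\begin{gather}
|F(x)-\tilde F_t(x)|\le\zeta+\Delta_t(x)+R_t(x),\label{eq:split}\\
\E[\Delta_t(x)]\le3\Lambda\eta/\smin,\label{eq:bias}\\
\sum_{t=0}^{T-1}\E\bigl[\one_{\mathcal E_t}\tau_tR_t(x)^2\bigr]\le Q:=54(1+\sigma^{-2})\Lambda^2\eta\,\ell^3/\smin .\label{eq:Q}
\end{gather}
\end{lemma}

\begin{proof}
We suppress $x$, and write $f_w=f(x,w)$, $\phi_w=\phi(x,w)$, $\mu_t(w)=\mu_t(x,w)$ and $\sigma_t(w)=\sigma_t(x,w)$. Put
\[
b_t(w)=\PP_t(|f_w-h|\le\eta),\qquad S_t(w)=\sum_{s=0}^t\tau_sb_s(w),\qquad
W_t=\{w:c(w)>0,\ b_t(w)>\eta^2\}.
\]

\emph{Step 1: splitting the features.}
By \eqref{eq:sign}, the defining property of a certificate gives
\[
\one[x\in B(w)]\,(\phi_w\phi_w^\top-r^2I)\preceq r^2\sigma^{-2}\sum_{x'}\n_{B(w),w}(x')\,\phi(x',w)\phi(x',w)^\top .
\]
Apply $\E_s$, multiply by $\tau_s\bar c(w)$, and sum over $s\le t$. Since $\tau_sa_s\le q_s$, we obtain
\[
\bar c(w)S_t(w)\,(\phi_w\phi_w^\top-r^2I)\preceq r^2M_w,\qquad
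M_w=\sigma^{-2}\sum_{s\le t}\sum_{x'}q_s(x',w)\,\phi(x',w)\phi(x',w)^\top .
\]
For $w\in W_t$, put $P_w=M_w/(\bar c(w)S_t(w))$. The last display says that $\phi_w^\top(I+P_w)^{-1}\phi_w\le r^2$. Decompose
\[
\phi_w=\phi_w'+\phi_w'',\qquad \phi_w''=(I+P_w)^{-1}\phi_w,\qquad\phi_w'=P_w\phi_w'' .
\]
Then $\|\phi_w''\|^2+\phi_w''^\top P_w\phi_w''\le r^2$. Therefore $\|\phi''_w\|\le r$, and the Cauchy--Schwarz inequality gives $\phi_w'\phi_w'^\top\preceq r^2P_w$. Since $\sum_wM_w=\sigma^{-2}\sum_{s\le t}\Sigma_s$, on $\mathcal E_t$ we have
\begin{equation}\label{eq:frame}
\sum_{w\in W_t}\bar c(w)S_t(w)\,\phi_w'\phi_w'^\top\preceq r^2\lambda J_t .
\end{equation}

For $w\in W_t$, define $g_w=\mu_t(w)+(\theta-\theta_t)^\top\phi_w'$. The decomposition above is $\F_t$-measurable, so $(g_w)_{w\in W_t}$ is Gaussian given $\F_t$. Let $K$ be its conditional covariance. For any matrix $\Gamma$, the inequality $\Gamma^\top\Gamma\preceq aJ_t$ is equivalent to $\Gamma J_t^{-1}\Gamma^\top\preceq aI$. Hence \eqref{eq:frame} gives
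\begin{equation}\label{eq:K}
K\preceq\operatorname{diag}\Bigl(\frac{r^2\lambda}{\bar c(w)S_t(w)}\Bigr)_{w\in W_t}\qquad\text{on }\mathcal E_t .
\end{equation}
Moreover, since $J_t^{-1}\preceq I$, the difference $f_w-g_w$ is conditionally a centered Gaussian with standard deviation at most $r$. Thus
\begin{equation}\label{eq:res}
\PP_t(|f_w-g_w|>\eta/2)\le\eta^2 .
\end{equation}

\emph{Step 2: the estimate.}
For $u\in\{0,1\}^\Omega$, put
\[
\Psi(u)=\inf_{p\in\A}\sum_w\min\{p(w),c(w)\}\,u_w .
\]
Changing $u_w$ changes $\Psi$ by at most $c(w)$. Extend $\Psi$ multilinearly to $[0,1]^\Omega$. The extension takes values in $[0,1]$ and satisfies $|\partial_w\Psi|\le c(w)$. For $u_w=\one[f_w>h]$, the envelope property gives $|F(x)-\Psi(u)|\le\zeta$. Define
\[
\tilde u_w=\begin{cases}\psi(g_w)&\text{if }w\in W_t,\\ \one[\mu_t(w)>h]&\text{otherwise},\end{cases}
\]
and put
\[
\tilde F_t=\E_t[\Psi(\tilde u)],\qquad\Delta_t=\sum_wc(w)|u_w-\tilde u_w|,\qquad R_t=|\Psi(\tilde u)-\tilde F_t| .
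\]
Then \eqref{eq:split} holds.

\emph{Step 3: proof of \eqref{eq:bias}.}
Let $w\in W_t$. If $|f_w-h|>\eta$ and $|f_w-g_w|\le\eta/2$, then $\tilde u_w=u_w$. By \eqref{eq:res}, $\E_t|u_w-\tilde u_w|\le b_t(w)+\eta^2$.

Now let $b_t(w)\le\eta^2$, and put $y=|\mu_t(w)-h|/\sigma_t(w)$. Then $\E_t|u_w-\tilde u_w|=\Phi(-y)$. Log-concavity of $\Phi$ gives $\Phi(-y-\eta)\le2\Phi(-\eta)\Phi(-y)$. Since $\sigma_t(w)\le1$,
\[
b_t(w)\ge\Phi(-y)-\Phi(-y-\eta)\ge\Phi(-y)\bigl(1-2\Phi(-\eta)\bigr)\ge\Phi(-y)\,\eta/2 .
\]
So $\Phi(-y)\le2\eta$. In both cases $\E_t|u_w-\tilde u_w|\le b_t(w)+2\eta$. By \eqref{eq:anti}, $\E[b_t(w)]=b_0(w)\le\eta/\smin$, and \eqref{eq:bias} follows.

\emph{Step 4: the conditional variance.}
Put
\[
Y_t(w)=\frac{\one[b_t(w)>\eta^2]}{\max\{\eta,\sigma_t(w)\}} .
\]
For $w\in W_t$, \eqref{eq:res} gives
\[
\E_t[\psi'(g_w)]\le\frac2\eta\,\PP_t(|g_w-h|\le\eta/2)\le\frac2\eta\bigl(b_t(w)+\eta^2\bigr)\le\frac{4b_t(w)}\eta .
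\]
If $\sigma_t(w)\ge\eta$, then $K_{ww}^{1/2}\ge\sigma_t(w)-r\ge\sigma_t(w)/2$. Hence $\min\{2/\eta,K_{ww}^{-1/2}\}\le2Y_t(w)$ for all $w\in W_t$. Apply Lemma~\ref{lem:var} conditionally on $\F_t$, using \eqref{eq:K} and $c(w)=\Lambda\bar c(w)$. On $\mathcal E_t$ we get
\begin{equation}\label{eq:Vt}
\E_t[R_t^2]\le\frac{8\Lambda^2\lambda r^2}{\eta}\sum_{w\in W_t}\bar c(w)\,\frac{b_t(w)}{S_t(w)}\,Y_t(w).
\end{equation}

\emph{Step 5: summing over time.}
Fix $w$, and let $\mathcal T$ be the set of $t<T$ for which $\mathcal E_t$ holds and $w\in W_t$. We always have $\tau_t\le1/A_0$, and on $\mathcal E_t$ we have $\tau_t\ge\eta/(2A_0)$. So $\eta^3/(2A_0)\le S_t(w)\le T/A_0$ for $t\in\mathcal T$. In the sum below, the first term is at most $1$, and each later term is at most $\log(S_t(w)/S_{t-1}(w))$. Therefore
\begin{equation}\label{eq:logsum}
\sum_{t\in\mathcal T}\frac{\tau_tb_t(w)}{S_t(w)}\le1+\log\frac{2T}{\eta^3}\le4\ell .
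\end{equation}

It remains to bound $Y^*(w)=\max_{t<T}Y_t(w)$, which is at most $1/\eta$. Suppose that $Y_t(w)\ge v>0$. Then $\max\{\eta,\sigma_t(w)\}\le1/v$. Also $b_t(w)>\eta^2$, so the Gaussian tail bound gives $|\mu_t(w)-h|\le\eta+2\sqrt{\ell_0}\,\sigma_t(w)$. With conditional probability at least $1/2$, $f_w$ is within $\sigma_t(w)$ of its mean. Hence
\[
\PP_t\bigl(|f_w-h|\le4\sqrt{\ell_0}/v\bigr)\ge1/2 .
\]
The left-hand side is a nonnegative martingale in $t$. Doob's maximal inequality and \eqref{eq:anti} give $\PP(Y^*(w)\ge v)\le8\sqrt{\ell_0}/(v\smin)$. Integrating over $1\le v\le1/\eta$,
\begin{equation}\label{eq:Ystar}
\E[Y^*(w)]\le1+8\ell_0^{3/2}/\smin\le9\ell_0^{3/2}/\smin .
\end{equation}

Both $\mathcal E_t$ and $\tau_t$ are $\F_t$-measurable. Combining \eqref{eq:Vt}--\eqref{eq:Ystar} with $r^2=\eta^2/(16\ell_0)$, the sum in \eqref{eq:Q} is at most
\[
\frac{8\Lambda^2\lambda\eta}{16\ell_0}\cdot4\ell\cdot\frac{9\ell_0^{3/2}}{\smin}
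=\frac{54(1+\sigma^{-2})\Lambda^2\eta\,\ell^2\ell_0^{1/2}}{\smin}\le Q .\qedhere
\]
\end{proof}

We now deduce the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\zeta=\xi/2$ and $\Lambda\ge1/2$, so $\eta\le\smin/14$. The posterior median minimizes the expected absolute error among $\F_T$-measurable estimates. By Lemma~\ref{lem:core}, for each $t<T$,
\[
\E|F(x)-\hat F(x)|\le\E|F(x)-\tilde F_t(x)|\le2\eta+\frac\xi2+\frac{3\Lambda\eta}\smin+\E[\one_{\mathcal E_t}R_t(x)] .
\]
The first and third terms sum to at most $7\Lambda\eta/\smin=\xi/4$. Since $\E[1/\tau_t]=2A_0\le2N(\eta)$, the Cauchy--Schwarz inequality gives
\[
\frac1T\sum_{t<T}\E[\one_{\mathcal E_t}R_t(x)]\le\frac1T\,Q^{1/2}\Bigl(\sum_{t<T}\E[1/\tau_t]\Bigr)^{1/2}\le\sqrt{\frac{2QN(\eta)}T}.
\]
Our choice of $\eta$ gives $Q\le2(1+\sigma^{-2})\Lambda\xi\ell^3$. By the assumption on $T$, the right-hand side is at most $\xi/4$. Averaging the first display over $t$ completes the proof.
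\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here $\zeta=\xi/4$ and $\Lambda\ge3/4$, so $\eta\le\smin\delta/225$. By \eqref{eq:Q}, there is a deterministic $t<T$ with
\[
\sum_x\E[\one_{\mathcal E_t}\tau_tR_t(x)^2]\le|\X|Q/T .
\]
Let $\mathcal G=\mathcal E_t\cap\{A_t\le4A_0/\delta\}$. Then $\PP(\mathcal G^c)\le2\eta+\delta/4\le0.26\,\delta$, and $1\le5N(\eta)\tau_t/\delta$ on $\mathcal G$. Put $\pi_x=\PP(\mathcal G,\ |F(x)-\tilde F_t(x)|>\xi/2)$. By \eqref{eq:split}, this event forces $\Delta_t(x)>\xi/8$ or $R_t(x)>\xi/8$. Markov's inequality gives
\[
\sum_x\pi_x\le\frac{24|\X|\Lambda\eta}{\smin\xi}+\frac{320N(\eta)|\X|Q}{\delta\xi^2T}\le0.08\,\delta+0.144\,\delta ,
\]
where we used $|\X|Q=0.18(1+\sigma^{-2})\Lambda\xi\delta\ell^3$ and the assumption on $T$.

The event $\mathcal G\cap\{|\hat F(x)-\tilde F_t(x)|>\xi/2\}$ is $\F_T$-measurable. On it, $\PP_T(|F(x)-\tilde F_t(x)|>\xi/2)\ge1/2$, because $\hat F(x)$ is a median. So this event has probability at most $2\pi_x$, and $\PP(\mathcal G,\ |F(x)-\hat F(x)|>\xi)\le3\pi_x$. Hence
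\[
\PP\Bigl(\max_xe_\alpha(x)>\xi\Bigr)\le0.26\,\delta+3\cdot0.224\,\delta<\delta .
\]
The last statement of the theorem follows from Lemma~\ref{lem:cert}(i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\eta=1/m$, and let $g_1,\dots,g_m$ be independent copies of $\mathcal{GP}(0,k_\X)$. Define
\begin{gather*}
\Omega=\{1,\dots,m\}\times\{-1,1\},\qquad f(x,(j,s))=s\,g_j(x),\qquad h=\eta,\qquad\alpha=\frac12-\frac\Lambda{4m},\\
\A=\bigl\{p:\ p(j,1)=p(j,-1)\le\Lambda/(2m)\ \text{for all }j\bigr\}.
\end{gather*}
The kernel is a product, and $\Lambda_0(\A)\le\Lambda$. If $|g_j(x)|>\eta$, exactly one of the two environments $(j,\pm1)$ satisfies $f>h$. Otherwise neither does. Therefore
\[
F(x)=\tfrac12\bigl(1-\min\{1,\Lambda Z(x)/m\}\bigr),\qquad Z(x)=\#\{j:|g_j(x)|\le\eta\}.
\]
So $x\in H$ if and only if $Z(x)=0$, and every misclassification costs at least $\Lambda/(4m)$.

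Run any algorithm with $T<m\underline N(\eta)$ evaluations, and include its internal randomness in the history. Let $\n_j$ be the allocation that it spends on $g_j$. The likelihood factorizes, so given the history the $g_j$ are independent GPs with standard deviations $\sigma_{\n_j}$. Let $x$ be uniform on $\X$ and independent of everything else. Put
\[
b_j=\PP_T(|g_j(x)|\le\eta\mid x),\qquad\pi=\prod_j(1-b_j),\qquad R=\sum_jb_j\,\one[\sigma_{\n_j}(x)\le2\eta].
\]
The probability of misclassifying $x$ is at least $\E[\min\{\pi,1-\pi\}]$.

For a uniformly random index $j$ we have $\E|\n_j|\le T/m<\underline N(\eta)$. Thus the pair $(g_j,\n_j)$ violates \eqref{eq:partial}, which means that $\E[R]<m\eta/20=1/20$. Since $0.7\eta\le\PP(|g_j(x)|\le\eta)\le0.8\eta$, we also have $\E[\sum_jb_j]\le0.8$ and $\E[\pi]\le e^{-0.7}<1/2$. By Markov's inequality, the three events
\[
R\le\tfrac12,\qquad\sum_jb_j\le8,\qquad\pi\le\tfrac34
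\]
hold together with probability at least $1-\frac1{10}-\frac1{10}-\frac23=\frac2{15}$.

If $\sigma_{\n_j}(x)>2\eta$, then $b_j\le(2\pi_0)^{-1/2}<1/2$, where $\pi_0=3.14\ldots$ is the circle constant. Otherwise $b_j\le R$. So on the three events every $b_j$ is at most $1/2$, and $\pi\ge4^{-\sum_jb_j}\ge4^{-8}$. The misclassification probability is therefore at least $\frac2{15}4^{-8}$, and the theorem holds with $c_0=\frac2{15}4^{-9}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cert} and Theorem \ref{thm:rates}}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(i) After $n$ evaluations at a point, its posterior variance is at most $\sigma^2/n$. By \eqref{eq:anti}, $\E|B(w)|\le|\X|\eta/\smin$.

(ii) Along uncertainty sampling, the largest posterior variance is nonincreasing. So its value after $n$ steps is at most the average of the variances at the selected points. By Lemmas 5.3 and 5.4 of \cite{Srinivas}, that average is at most $C_1\kappa_n^\X/n$.
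\end{proof}

In the rest of this subsection, $g\sim\mathcal{GP}(0,k_\X)$, the parameter $\eta$ is sufficiently small, and $C$ denotes constants that depend only on $\sigma$, $d$, $\nu$ and the length scale. Put $\bar\nu=\min\{\nu,1\}$ and
\[
\mathcal N(\eta)=M\eta^{-1},\qquad\eta^{-2},\qquad\eta^{-2-(d-\bar\nu)/\nu}
\]
for the identity, Gaussian and Mat\'ern kernels, respectively.

We use the following standard facts; see \cite{Wendland}. The Mat\'ern kernel has a spectral density $S(\omega)$ comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$, and its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Both the Gaussian and the Mat\'ern kernel are nonnegative. Writing $1-k_\X(x,x+y)=\int(1-\cos\omega^\top y)S(\omega)\,d\omega$, we get, for $0<\|y\|\le\sqrt d$,
\begin{equation}\label{eq:metric}
C^{-1}\|y\|^2\le1-k_\X(x,x+y)\le C\|y\|^{2\bar\nu}\log(e+1/\|y\|).
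\end{equation}
The left inequality also holds for the Gaussian kernel, whose spectral density is positive.

\begin{lemma}\label{lem:Nup}
For every problem in the definition of $T^*(k_\X,\Lambda,\xi)$, we have $N(\eta)=\tilde O(\mathcal N(\eta))$.
\end{lemma}

\begin{proof}
The identity kernel is covered by Lemma~\ref{lem:cert}(i). The Gaussian kernel is covered by Lemma~\ref{lem:cert}(ii), because $\kappa_n^\X=O((\log n)^{d+1})$ by Theorem~5 of \cite{Srinivas}.

For the Mat\'ern kernel, divide $[0,1]^d$ into cubes of side $\rho$, and fix a cube $U$ with a corner $x_0$. In the spectral representation of $g$, replace $e^{i\omega^\top(x-x_0)}$ by its Taylor polynomial of degree $\lfloor\nu\rfloor$ when $\|\omega\|\le1/\rho$, and by zero otherwise. This gives a random polynomial $v(x)$ of degree at most $\lfloor\nu\rfloor$. Since $\lfloor\nu\rfloor+1>\nu$, for $x\in U$ we have
\[
\E[(g(x)-v(x))^2]\le C\int\min\bigl\{1,(\rho\|\omega\|)^{2\lfloor\nu\rfloor+2}\bigr\}S(\omega)\,d\omega\le C\rho^{2\nu}.
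\]
The random variables $v(x)$, $x\in\X\cap U$, span a space of dimension $D\le C$. Choose among them a basis $v(x_1),\dots,v(x_D)$ of maximal volume, that is, a barycentric spanner \cite{AK}. By Cramer's rule, each $v(x)$ with $x\in\X\cap U$ equals $\sum_i\gamma_iv(x_i)$ with $|\gamma_i|\le1$.

Evaluate each $x_i$ exactly $n$ times, and predict $g(x)$ by the corresponding combination of the sample means. The mean squared error is at most $C\rho^{2\nu}+C/n$, and this bounds the posterior variance. Taking $\rho$ to be a small multiple of $r^{1/\nu}$, we obtain a certificate for $\X\cap U$ of size at most $Cr^{-2}$.

It suffices to certify the cubes that meet the band. By \eqref{eq:metric}, Dudley's entropy bound and the Borell--TIS inequality \cite{AT},
\[
\max_{x\in\X\cap U}|g(x)-g(x_0)|\le C\rho^{\bar\nu}\log(1/\eta)
\]
with probability at least $1-\eta$. Also $\eta\le C\rho^{\bar\nu}\log(1/\eta)$. So \eqref{eq:anti} shows that $U$ meets the band with probability at most $C\rho^{\bar\nu}\log(1/\eta)$. Summing over the cubes,
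\[
N(\eta)\le C\rho^{\bar\nu-d}r^{-2}\log(1/\eta)=\tilde O(\mathcal N(\eta)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Nlow}
Let $\eta=1/m$ for a large integer $m$. There is a finite subset $\X$ of the domain for which $\underline N(\eta)\ge\mathcal N(\eta)/(C\log(1/\eta))$.
\end{lemma}

\begin{proof}
Let $\n$ satisfy \eqref{eq:partial}. For any $\chi$ in the RKHS of $k_\X$, the Cauchy--Schwarz inequality applied to \eqref{eq:sign} gives
\[
\chi(x)^2\le\sigma_{\n}^2(x)\Bigl(\|\chi\|^2+\sigma^{-2}\sum_{x'}\n(x')\chi(x')^2\Bigr).
\]
Suppose that $\chi(x)=1$, $|\chi|\le1$ and $\|\chi\|^2\le1/(8\eta^2)$. Then
\begin{equation}\label{eq:heavy}
\sigma_{\n}(x)\le2\eta\quad\Longrightarrow\quad\sum_{x':\,\chi(x')\ne0}\n(x')\ge\frac{\sigma^2}{8\eta^2}.
\end{equation}

For the identity kernel, take all $M$ points, and let $\chi$ be the indicator of $x$. By \eqref{eq:partial} and \eqref{eq:heavy}, $\E|\n|\ge(M\eta/20)\,\sigma^2/(8\eta^2)$, as required.

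For the other kernels, divide $[0,1)^d$ into cubes of side $\rho$, where $1/\rho$ is an integer. Let $\X$ be the grid of spacing $\rho\eta$ in $[0,1)^d$. For the Gaussian kernel, take $\rho=1$ and $\chi=k_\X(x,\cdot)$. For the Mat\'ern kernel, take $\chi$ to be a rescaled smooth bump of radius $\rho$ centered at $x$. Its squared norm is at most $C\rho^{-2\nu}$, so we can take $\rho$ comparable to $\eta^{1/\nu}$.

Call a cube \emph{heavy} if it and its neighbors together receive at least $\sigma^2/(8\eta^2)$ evaluations. There are at most $C\eta^2|\n|$ heavy cubes. By \eqref{eq:heavy}, every $x$ with $\sigma_{\n}(x)\le2\eta$ lies in a heavy cube. Put $Z_U=|\X|^{-1}\#\{x\in\X\cap U:|g(x)|\le\eta\}$. By \eqref{eq:partial} and the Cauchy--Schwarz inequality,
\[
\frac\eta{20}\le\E\Bigl[\sum_{U\text{ heavy}}Z_U\Bigr]\le\bigl(C\eta^2\,\E|\n|\bigr)^{1/2}\Bigl(\sum_U\E[Z_U^2]\Bigr)^{1/2}.
\]
Hence $\E|\n|\ge1/(C\sum_U\E[Z_U^2])$.

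Since $Z_U\le\rho^d$, we have $\sum_U\E[Z_U^2]\le\rho^d\eta$. This proves the claim for $\nu\le1$.

Now let $\nu>1$, or let the kernel be Gaussian. By \eqref{eq:metric}, the conditional variance of $g(x')$ given $g(x)$ is at least $C^{-1}\|x-x'\|^2$. So for $x\ne x'$,
\[
\PP(|g(x)|\le\eta,\ |g(x')|\le\eta)\le C\eta^2/\|x-x'\| .
\]
At most $Cj^{d-1}$ grid points lie at sup-distance $j\rho\eta$ from a given one, and $j\le m$ within a cube. Since $|\X|^{-1}=(\rho\eta)^d$,
\[
\sum_U\E[Z_U^2]\le(\rho\eta)^d\Bigl(\eta+C\sum_{j=1}^mj^{d-1}\frac{\eta}{j\rho}\Bigr)\le C\eta^2\rho^{d-1}\log(1/\eta).
\]
This proves the remaining cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For the upper bounds, apply Theorem~\ref{thm:main} with a $0$-envelope of mass $\Lambda$, and use Lemma~\ref{lem:Nup}. For the lower bounds, take $m=\lfloor c_0\Lambda/(2\xi)\rfloor$. If $\xi_0$ is small enough, then $m\ge\Lambda$ and $m$ is large. By Theorem~\ref{thm:lower}, any algorithm with fewer than $m\underline N(1/m)$ evaluations has expected loss at least $2\xi$ at some design. Now use Lemma~\ref{lem:Nlow}.
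\end{proof}

\subsection{Proof of Theorem \ref{thm:char} and Proposition \ref{prop:code}}

The following lemma is a quantitative form of the classical fact that a family of measures that is not uniformly integrable charges many disjoint sets.

\begin{lemma}\label{lem:disjoint}
Let $\zeta\in(0,1)$. There is a partition of $\Omega$ into $D\ge\Lambda_\zeta(\A)/2$ blocks, each of which has probability at least $\zeta/2$ under some member of $\A$.
\end{lemma}

\begin{proof}
Start with $c=0$. As long as $c$ is not a $\zeta$-envelope, choose $p\in\A$ with $\sum_w(p(w)-c(w))_+>\zeta$, and replace $c$ by $\max\{c,p\}$. Each step adds more than $\zeta$ to the mass, which never exceeds $|\Omega|$. So the process stops after choosing some $p_1,\dots,p_n$. The final mass $\Lambda$ satisfies $\Lambda\ge\Lambda_\zeta(\A)$ and $\Lambda\ge n\zeta$.

Partition $\Omega$ into sets $\Omega_i$ on which $c=p_i$. Let $D$ be the number of indices with $p_i(\Omega_i)\ge\zeta/2$. Then
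\[
\Lambda=\sum_ip_i(\Omega_i)\le D+n\zeta/2\le D+\Lambda/2 ,
\]
so $D\ge\Lambda/2>0$. Merge the other sets into one of these $D$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:cert}(i).

For the lower bound, put $\zeta=28\xi$, and take the partition from Lemma~\ref{lem:disjoint}. Let $f$ be constant on each block, with independent standard normal values. Put $h=\Phi^{-1}(1/(2D))$ and $\alpha=1-\zeta/4$. Say that a block fails if its value is at most $h$. If no block fails, then $F=1$. Otherwise $F\le1-\zeta/2$. So every misclassification costs at least $\zeta/4$.

Consider an algorithm with at most $D/2$ evaluations. We may assume that it sees the exact values of exactly $\lfloor D/2\rfloor$ blocks, since this only helps it. With probability at least $3/4$, none of them fails. In that case, the posterior probability that no block fails is
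\[
\bigl(1-\tfrac1{2D}\bigr)^{\lceil D/2\rceil}\in\bigl[\tfrac12,\,e^{-1/4}\bigr].
\]
Hence $\E[e_\alpha]\ge\frac34(1-e^{-1/4})\frac\zeta4>\xi$. Therefore $T^*(\A,\xi)>D/2\ge\Lambda_{28\xi}(\A)/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
We adapt the standard construction of properties that are hard to test; see \cite{BHR}. The binary entropy of $1/10$ is less than $0.47$. By the Gilbert--Varshamov bound, for large $n$ there is a binary linear code of dimension at least $n/2$ and minimum distance greater than $n/10$. Let $\mathcal C\subset\{-1,1\}^n$ be its dual. Then $|\mathcal C|\le2^{n/2}$, and any $n/10$ or fewer coordinates of a uniform element of $\mathcal C$ are independent and uniform.

Let $\Omega=\{1,\dots,n\}\times\{-1,1\}$. For $v\in\mathcal C$, let $p_v$ be uniform on $\{(i,v_i):i\le n\}$, and put $\A=\{p_v:v\in\mathcal C\}$. Then $\Lambda_0(\A)\le2$. Draw $u$ uniformly from $\mathcal C$ with probability $1/2$, and uniformly from $\{-1,1\}^n$ otherwise. Put $f(i,s)=-s\,u_i|G_i|$, where the $G_i$ are independent standard normals. Take $h=0$ and $\alpha=1/20$.

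In both cases, any $n/10$ or fewer values of $f$ have the same law as under the GP $(i,s)\mapsto sG_i$. Hence the output of an algorithm with at most $n/10$ evaluations has the same law in the two cases.

On the other hand, $nF$ is the Hamming distance from $u$ to $\mathcal C$. In the first case $F=0$. In the second, a union bound gives $\PP(F\le1/10)\le2^{n/2+0.47n-n}=o(1)$. So $\E[e_\alpha]\ge\frac1{40}(1-o(1))\ge\frac1{50}$ for large $n$.
\end{proof}

\end{document}
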